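# Equilibrium Search from Trajectories: Quasi-Hyperbolic Discounting Is the Only Tractable Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward policy iteration (BPI), due to Lesmana and Pun, solves a finite-horizon time-inconsistent problem in two sweeps of the state space. Its training algorithms replace the sweeps by simulated trajectories. We determine when this can save work, asking only for a policy that satisfies the equilibrium condition along its own trajectory. With $A$ actions and horizon $T$, such a policy can be verified from $O(AT)$ trajectories, and in time-consistent problems it can be found as quickly. Under hyperbolic discounting or the mean–variance criterion, we prove that a deterministic algorithm must in the worst case simulate all but one of the $A^T$ action sequences, even at inverse-polynomial accuracy. A randomized algorithm needs $\Omega(((A+1)/2)^T)$ of them. We then classify all positive discount functions. For exact equilibria, $A^2T^2$ trajectories suffice if discounting is quasi-hyperbolic, and $2^{\Omega(T)}$ are necessary in every other case. Finally, BPI restricted to its own trajectories can take exponentially many episodes with three states per period.

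## 1 Introduction

A performance criterion is time-inconsistent (TIC) if an agent may later wish to abandon a plan that she now finds best. Non-exponential discounting and mean–variance preferences are the standard examples. Following Strotz (1955), one treats the agent at each date as a separate player, or *self*, and looks for a subgame perfect equilibrium (SPE) among the selves. Björk and Murgoci (2014) developed the corresponding dynamic programming theory.

Lesmana and Pun (2021) brought this theory to reinforcement learning (RL). The policy improvement theorem (PIT) fails under TIC criteria (Sobel, 1982), and they replace it by the lexicographic monotonicity of BPI. With a full maximization over actions, BPI stops after two sweeps of the state space. Since such sweeps are rarely affordable, their training algorithms update the policy along simulated trajectories. They do not analyze the complexity of these algorithms.

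In time-consistent (TC) problems, the PIT is what makes this step safe. Trajectories cannot reveal a global optimum in a huge state space, but they quickly yield a policy that no single change along its own path improves. We ask whether lexicographic monotonicity, or any other principle, gives the same guarantee under TIC. We call the target a *path equilibrium*.

Our contributions are the following.

1. Under hyperbolic discounting and the mean–variance criterion, no deterministic algorithm saves more than one trajectory over the full sweep, and randomized algorithms remain exponential (Theorem 8).
2. Among all positive discount functions, the problem is polynomial exactly for the quasi-hyperbolic ones of Phelps and Pollak (1968) and Laibson (1997) (Theorem 14). The boundary is therefore not time consistency. It separates hyperbolic discounting from the model commonly used in its place.
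3. On small state spaces, where sweeping is cheap, restricting BPI to trajectories can turn two sweeps into exponentially many episodes (Proposition 15).

Section 2 sets up the problem and reviews related works. Section 3 develops the lower-bound framework and proves the first result. Section 4 classifies discount functions, Section 5 gives the small example, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Finite-Horizon TIC Problems and Trajectory Queries

Decisions are taken at times $0,\dots,T-1$, with $T\ge2$, from $\mathcal U=\{0,\dots,A-1\}$, with $A\ge2$. The criterion of Lesmana and Pun (2021) is
$$
V^\pi_\tau(y)=\mathbb E_{\tau,y}\Big[\sum_{t=\tau}^{T-1}\mathcal R_{\tau,t}(y,X_t,U_t)+\mathcal F_\tau(y,X_T)\Big]+\mathcal G_\tau\big(y,\mathbb E_{\tau,y}[X_T]\big).\tag{1}
$$
We fix the initial state and, with one exception described below, take transitions to be deterministic.

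A *plan* is a string $z\in\mathcal U^T$, and a *node* is a prefix $z_{<t}=z_0\cdots z_{t-1}$. We write $x_t$ for the state reached by $z_{<t}$, and $V_t(z)$ for the value of (1) to self $t$ at $x_t$ when the rest of $z$ is played. A *policy* assigns an action to each node. In a *tree problem* the states are the nodes themselves, so every policy is Markovian. All our lower bounds on queries use tree problems.

A *discount function* is a sequence $d(k)>0$ with $d(0)=1$. Given rewards $r_s=r_s(x_s,z_s)$ for $s<T$ and $r_T=r_T(x_T)$, it defines
$$
V_t(z)=\sum_{s=t}^{T}d(s-t)\,r_s .\tag{2}
$$
It is *hyperbolic* if $d(k)=1/(1+\kappa k)$ for some $\kappa>0$. It is *quasi-hyperbolic* if $d(k)=\beta\delta^k$ for all $k\ge1$ and some $\beta,\delta>0$. The case $\beta=1$ is TC. Throughout, $\rho_k=d(k+1)/d(k)$.

**Definition 1 (Queries).** An algorithm knows $T$, $A$ and the form of the criterion, including $d$. It does not know the transitions or rewards. A *query* submits a plan and returns the states and rewards along it. Queries may be adaptive, and computation is free. A randomized algorithm must succeed with probability at least $2/3$ on every problem. We count queries in the worst case.

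A simulator call at any node costs at most one query. Our lower bounds therefore hold under any exploration scheme or function approximator.

The exception is the mean–variance criterion $\mathbb E_{t,x}[X_T]-\frac\gamma2\operatorname{Var}_{t,x}(X_T)$, with $\gamma>0$, which needs randomness. There we allow a random terminal wealth and a chance of *ruin*, an absorbing state with terminal wealth $0$. The value $V_t(z)$ is taken at the node $z_{<t}$, and a query returns the exact transition laws along $z$.

### 2.2 Path Equilibrium

For a policy $\pi$ and a node $h$ of length $t$, let $Q^\pi_t(h,u)$ be the value to self $t$ of the plan that starts with $hu$ and then follows $\pi$. An SPE maximizes $Q^\pi_t(h,\cdot)$ at every node.

**Definition 2 (Path Equilibrium).** A policy $\pi$ that generates the plan $z$ is a *path $\varepsilon$-equilibrium* if
$$
Q^\pi_t(z_{<t},u)\le V_t(z)+\varepsilon\qquad\text{for all }t<T,\ u\in\mathcal U .
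$$
When $\varepsilon=0$ we call it a *path equilibrium*.

This is Nash equilibrium among the selves, the concept used by Peleg and Yaari (1973). It is also the stopping condition of BPI when only the states on the current trajectory are updated. It can be checked with $(A-1)T+1$ queries.

**Remark 3.** Every SPE is a path equilibrium, so $A^T$ queries followed by BPI always suffice. For SPE itself, an exponential lower bound would say nothing about TIC, since hiding one reward in a TC tree already gives such a bound (cf. Kearns et al., 2002). The weaker target isolates the cost of losing the PIT.

### 2.3 Related Works

| Criterion | Accuracy | Queries for a path equilibrium | Reference |
|---|---|---|---|
| TC | exact | $O(AT)$ | Bertsekas et al. (1997) |
| Quasi-hyperbolic | exact | at most $A^2T^2$ | Theorem 10 |
| Any other discount function | exact | $2^{\Omega(T)}$ | Theorem 14 |
| Hyperbolic | order $T^{-5}$ | at least $A^T-1$; randomized $\Omega(((A+1)/2)^T)$ | Theorem 8 |
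| Mean–variance | order $T^{-2}$ | as for hyperbolic | Theorem 8 |

*Table 1: Query complexity for different criteria.*

**Policy Iteration under TIC.** Lesmana et al. (2022) study policy iteration under non-exponential discounting with an infinite horizon. Huang et al. (2026) and Cao and Wang (2026) prove convergence results for entropy-regularized iterations that update every state, and the latter also give an example of non-convergence. Guo et al. (2026) develop deterministic policy gradients. Kleinberg et al. (2016) study sophisticated quasi-hyperbolic agents on explicit graphs. Gan et al. (2023) prove EXPTIME-hardness of computing an SPE with an infinite horizon and time-varying discount factors. We know of no earlier query bounds for path equilibria under TIC discounting or mean–variance.

**Local Improvement in TC Problems.** The rollout algorithm of Bertsekas et al. (1997) yields the first row of Table 1. Conservative policy iteration (Kakade and Langford, 2002) gives a related guarantee for stochastic problems. Our upper bound applies rollout to a potential whose form is borrowed from the self-control utility of Gul and Pesendorfer (2001).

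**Query Lower Bounds.** Exponential bounds are known for general many-player games (Babichenko, 2016) and continuous local search (Hubáček and Yogev, 2017). They do not cover our setting, where players move in sequence and evaluate one reward stream with one discount function. The closest relative of our search problem is one-permutation discrete contraction (Fearnley et al., 2018), in which each subcube obtained by fixing coordinates in a given order has a unique solution. Hiding the solution by independent choices at each node, and counting work level by level, follows the style of Saks and Wigderson (1986).

## 3 Lower-Bound Framework

We first bound the cost of an abstract search on a tree. We then give conditions under which a TIC problem contains that search.

### 3.1 Probing a Tree

**Definition 4 (Probes).** Take a complete $B$-ary tree of depth $k$. Each internal node $h$ has a hidden set $O_h$ of $b$ *open* children, where $1\le b<B$. A *probe* starts at a chosen leaf and climbs. At each ancestor $h$, it tests whether the child it came from is open. If not, it stops and reports $h$. If so, it learns $O_h$ and continues. The probe *succeeds* if it passes the test at the root.

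**Lemma 5.** *Consider an adaptive procedure that makes at most $N$ probes.*

1. *If the sets $O_h$ are independent and uniform, some probe succeeds with probability at most $N\big(\frac{b+1}{B+1}\big)^k$.*
2. *If $b=1$, the procedure is deterministic and $N<B^k$, then for some choice of the sets no probe succeeds.*

*Proof.* Call a leaf *cleared* once it has been probed, and an internal node *cleared* once a test at it has been passed. A *trial* at $h$ is a test of a previously untested child, made while $h$ is not cleared. An internal node becomes cleared only through a trial. Different trials at $h$ concern different children, all of which are cleared.

1. Fix the procedure's random bits. The event that a given record of tests occurs is an intersection of conditions, each involving a single set $O_h$. Suppose $h$ is not cleared and has had $i$ trials. Given the record, $O_h$ is then uniform among the $b$-subsets of the other $B-i$ children, so the next trial passes with probability $b/(B-i)$.

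   Put $M_h=(B+1-i)/(b+1)$ in this situation, and $M_h=0$ once $h$ is cleared. The conditional mean of $M_h$ after the next trial is
   $$
   \Big(1-\frac b{B-i}\Big)\frac{B-i}{b+1}=M_h-1 .
   $$
   Hence the expected number of trials at $h$ equals the expected total decrease of $M_h$. Since $M_h$ never increases, this is at least $\frac{B+1}{b+1}\,\mathbb P(h\text{ is cleared})$.

   Let $C_j$ be the final number of cleared nodes at depth $j$. Summing over that depth gives $\mathbb E C_j\le\frac{b+1}{B+1}\mathbb E C_{j+1}$. The claim follows because $C_k\le N$ and $\mathbb EC_0$ is the probability of success.

2. Let an adversary fail the first $B-1$ trials at each node and pass the last. These answers are consistent with a choice of open children. Each cleared internal node then has $B$ cleared children, so clearing the root takes $B^k$ probes. ∎

### 3.2 The Last Wrong Turn

A *labelling* of depth $n\le T$ assigns an action $\lambda(h)$ to each node of length less than $n$. A plan $z$ takes a *wrong turn* at $t<n$ if $z_t\ne\lambda(z_{<t})$. Let $\ell(z)$ be the time of its last wrong turn, with $\ell(z)=-1$ if there is none.

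**Definition 6 (Hard Family).** Fix $(B,b,k)$ and a map from plans to leaves of the probe tree. Suppose each choice of open sets specifies a tree problem and a labelling. This family is *$\varepsilon$-hard* if the following hold.

- **(H1)** If $\ell(z)=t\ge0$, $z'_{<t}=z_{<t}$ and $z'_t=\lambda(z_{<t})$, then $V_t(z')>V_t(z)+\varepsilon$.
- **(H2)** If $\ell(z)=-1$, then the probe at the leaf of $z$ succeeds.
- **(H3)** The answer to a query $z$ is determined by $z$ and by what the probe at its leaf reveals.

Condition (H1) says that the last self to err gains by correcting her action, whatever the later selves then do.

**Proposition 7.** *On an $\varepsilon$-hard family, a randomized algorithm needs at least $\frac23\big(\frac{B+1}{b+1}\big)^k-1$ queries to find a path $\varepsilon$-equilibrium. If $b=1$, a deterministic algorithm needs at least $B^k-1$.*

*Proof.* By (H1), the plan of any path $\varepsilon$-equilibrium has $\ell=-1$. By (H3), an algorithm making $N$ queries can be simulated with $N$ probes. Make one further probe at the leaf of the plan generated by its output. By (H2), this probe succeeds whenever the output is correct. Apply Lemma 5 with $N+1$ probes. ∎

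### 3.3 Hyperbolic Discounting and Mean–Variance

To obtain (H1), it is enough that the outcome depends only on $\ell(z)$ and that outcome $t$ is the unique worst one for self $t$.

**Theorem 8 (Necessity of the Full Sweep).** *Consider any of the following cases.*

- *(a) The criterion is (1), with only terminal rewards $\mathcal F_\tau\in\{0,1\}$, and $\varepsilon<1$.*
- *(b) Discounting is hyperbolic, rewards lie in $[0,1]$, and $\varepsilon\le\kappa^4/(2(1+\kappa T)^5)$.*
- *(c) The criterion is mean–variance, $|X_T|\le2/\gamma$, and $\varepsilon\le1/(32\gamma T^2)$.*

*Then finding a path $\varepsilon$-equilibrium takes at least $A^T-1$ queries deterministically, and at least $\frac23\big(\frac{A+1}2\big)^T-1$ queries with randomization.*

*Proof.* Use the tree of plans as the probe tree, so that $(B,b,k)=(A,1,T)$. Let $\lambda(h)$ be the action leading to the open child of $h$. Then (H2) holds, and a probe at $z$ reveals $\ell=\ell(z)$. In each case below, the answer to a query depends only on $z$ and $\ell$, which gives (H3). The plan $z'$ in (H1) has $\ell(z')\ne t$. By Proposition 7, it therefore remains to show that self $t$ prefers every $\ell\neq t$ to $\ell=t$ by more than $\varepsilon$.

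(a) Take $\mathcal F_t=\mathbf 1\{\ell\ne t\}$.

(b) Put $\theta_t=\rho_{T-1-t}\in(0,1)$. All rewards vanish except
$$
(r_{T-1},r_T)=\begin{cases}(\theta_\ell^2/2,\ 1-\theta_\ell),&\ell\ge0,\\ (1,1),&\ell=-1.\end{cases}
$$
By (2), $V_t(z)=d(T-1-t)(r_{T-1}+\theta_tr_T)$. For $\ell\ge0$,
$$
r_{T-1}+\theta_tr_T=\theta_t-\tfrac12\theta_t^2+\tfrac12(\theta_\ell-\theta_t)^2 .
$$
For $\ell=-1$, the left side exceeds $\theta_t-\frac12\theta_t^2$ by at least $1$. Since $\rho_j=1-\kappa/(1+\kappa(j+1))$, any two of the $\theta_t$ differ by at least $\kappa^2/(1+\kappa T)^2$. Also $d(T-1-t)>1/(1+\kappa T)$. The gap is therefore larger than $\varepsilon$.

(c) Put $p_t=(T+1+t)/(2T)$ for $-1\le t\le T-1$. From a node of length $t<T-1$, the process moves to the chosen child with probability $p_t/p_{t+1}$ and is ruined otherwise. Since $p_{T-1}=1$, self $t$ escapes ruin with probability $p_t$.

Without ruin, the last action produces $X_T=(m\pm s)/\gamma$ with equal probabilities, where
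$$
m=\sqrt{1-p_\ell},\qquad s^2=2m-m^2+\tfrac12(1-p_\ell^2).
$$
Here $m\le1/\sqrt2$ and $0\le s^2\le 11/8$, so $|X_T|\le 2/\gamma$. We compute
$$
V_t(z)=\frac{p_tm}{\gamma}-\frac{p_t(m^2+s^2)-p_t^2m^2}{2\gamma}
=\frac{p_t}{4\gamma}\Big[(p_\ell-p_t)^2-(1-p_t)^2\Big].
$$
We have $p_t>1/2$, and $|p_\ell-p_t|\ge1/(2T)$ for $\ell\ne t$. Hence the gap exceeds $1/(32\gamma T^2)$. ∎

### 3.4 Chapter Summary

In cases (b) and (c), outcomes are described by two numbers, which each self trades off at a different rate. Placing the outcomes on a parabola then gives each self her own worst outcome. Under quasi-hyperbolic discounting, all earlier selves agree on the rate between two future dates, so this construction is unavailable.

## 4 Classification of Discount Functions

Call an integer $K\ge1$ a *kink* of $d$ if $\rho_K\ne\rho_{K+1}$. A discount function is quasi-hyperbolic exactly when it has no kink. We show that the problem is then easy, and that a single kink makes it exponentially hard.

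### 4.1 Policy Improvement without Kinks

Let $d(k)=\beta\delta^k$ for $k\ge1$. The *myopic action* $\mu_t(x)$ is the smallest maximizer of $(1-\beta)r_t(x,\cdot)$. For a plan $z$, define
$$
c_s(z)=(1-\beta)\big(r_s(x_s,\mu_s(x_s))-r_s(x_s,z_s)\big)\ge0\quad(s<T),\qquad c_T(z)=0,
$$
and the potential
$$
\Phi_t(z)=\sum_{s=t}^T\delta^{s-t}\big(\beta r_s-c_s(z)\big).
$$
The next lemma plays the role of the PIT.

**Lemma 9.** *If $z'_{<t}=z_{<t}$ and $c_s(z')\le c_s(z)$ for all $s>t$, then*
$$
V_t(z')-V_t(z)\le\Phi_t(z')-\Phi_t(z)=\delta^{-t}\big(\Phi_0(z')-\Phi_0(z)\big).
$$

*Proof.* By (2),
$$
V_t(z)=(1-\beta)r_t+\beta\sum_{s\ge t}\delta^{s-t}r_s=(1-\beta)r_t(x_t,\mu_t(x_t))+\Phi_t(z)+\sum_{s>t}\delta^{s-t}c_s(z).
$$
The first term on the right is the same for $z$ and $z'$, which gives the inequality. The equality holds because the terms of $\Phi_0$ before time $t$ agree. ∎

**Theorem 10 (Polynomial Search).** *Under quasi-hyperbolic discounting, a deterministic algorithm finds a path equilibrium with at most $A^2T^2$ queries.*

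*Proof.* Build $z$ from left to right. At step $t$, extend each of the $A$ nodes $z_{<t}u$ to a *candidate* plan by myopic actions. Choose $z_t$ so that its candidate maximizes $\Phi_0$. Finding one myopic action takes $A$ queries, so a candidate costs at most $AT$ queries. There are $AT$ candidates in all.

The candidate chosen at step $t$ is again a candidate at step $t+1$, and the last one chosen is $z$. Hence $\Phi_0(z)\ge\Phi_0(z')$ for every candidate $z'$.

Output a policy that follows $z$ at its prefixes and is myopic at all other nodes of the candidates. A deviation by self $t$ then produces a candidate $z'$ with $c_s(z')=0$ for all $s>t$. Lemma 9 gives $V_t(z')\le V_t(z)$. ∎

On tree problems this policy is Markovian. If histories can merge, it remembers one bit, namely whether anyone has deviated. The bit can be removed at the price of a small error.

**Proposition 11 (Markovian Policies).** *Fix $A$ and $\beta,\delta\in(0,1]$, and let rewards lie in $[0,1]$. For $\varepsilon\in(0,1)$, a Markovian path $\varepsilon$-equilibrium can be found with a number of queries polynomial in $T$ and $1/\varepsilon$.*

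*Proof.* For a plan $z$, let $\pi^z$ play $z_t$ at $(t,x_t)$ and be myopic elsewhere. Only the states visited after a single deviation matter, and they are found with $A^2T^2$ queries. After such a deviation, each later action is either myopic or is the action of $z$ at the state of $z$. So Lemma 9 applies to every deviation from $\pi^z$.

Suppose $\delta=1$. Start from the myopic plan, for which $\Phi_0\ge0$. While some self gains more than $\varepsilon$ by deviating from $\pi^z$, replace $z$ by the resulting plan. Each replacement raises $\Phi_0$ by more than $\varepsilon$. Since $\Phi_0\le T+1$, there are at most $(T+1)/\varepsilon$ replacements.

Suppose $\delta<1$. Take the least $H$ with $\delta^H\le\varepsilon(1-\delta)^2$. Choose each $z_t$ as the first action of a continuation that maximizes the first $H$ terms of $\Phi_t$, or all terms if fewer remain. This takes at most $TA^H$ queries, and $H=O(1+\log(1/\varepsilon))$.

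Each quantity $\beta r_s-c_s$ lies in $[\beta-1,\beta]$, so the omitted tail varies by at most $\delta^H/(1-\delta)$. Let $\Phi_t^*$ be the maximum of $\Phi_t$ over continuations of $z_{<t}$. Then
$$
\Phi^*_t-\Phi_t(z)\le\frac{\delta^H}{1-\delta}+\delta\big(\Phi^*_{t+1}-\Phi_{t+1}(z)\big),\qquad \Phi_T^*=\Phi_T(z).
$$
Thus $\Phi_t^*-\Phi_t(z)\le\varepsilon$, and Lemma 9 completes the proof. ∎

### 4.2 A Distant Kink

In this subsection and the next we take $A=2$. For larger $A$, give each plan $z$ the rewards of the binary plan $(\min\{z_t,1\})_t$. The proof of Proposition 7 then applies to these binary plans unchanged.

A kink at a large lag makes many consecutive selves disagree with their neighbours. They may nevertheless hold only two distinct preferences between them, so the outcome must record more than $\ell(z)$.

**Lemma 12.** *Let $n=2k$. If $d$ has a kink $K$ with $n\le K\le T-n$, there is a $0$-hard family with parameters $(4,3,k)$.*

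*Proof.* For $t<n$, let $w_t=(d(s-t))_{s=n}^T$, and call the unit vector $e_t=w_t/\|w_t\|_2$ the *taste* of self $t$. For $t\le n-2$, the dates $K+t+1$ and $K+t+2$ lie in $[n,T]$. The entries at these dates have ratio $\rho_{K+1}$ in $w_t$ and ratio $\rho_K$ in $w_{t+1}$. Hence $e_t\ne e_{t+1}$. Choose $\eta>0$ such that
$$
(1+2\eta)\langle e_s,e_t\rangle<1\quad\text{whenever }e_s\ne e_t .\tag{3}
$$

*(Labels.)* The probe tree consists of the nodes of even length at most $n$, and the leaf of $z$ is $z_{<n}$. If the one closed child of $h$ is $hij$, set
$$
\lambda(h)=1-i,\qquad\lambda(h0)=\lambda(h1)=1-j .
$$
A plan through a closed child thus takes two consecutive wrong turns. This gives (H2).

*(Rewards.)* If $\ell(z)=-1$, all rewards are zero. Otherwise, let $S(z)$ be the set of wrong turns $s$ such that every wrong turn from time $s$ onward is taken by a self of taste $e_{\ell(z)}$. Put $\sigma(z)=\sum_{s\in S(z)}2^{-s}<2$. Rewards before date $n$ vanish, and
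$$
(r_n,\dots,r_T)=-(1+\eta\sigma(z))\,e_{\ell(z)} .
$$

*(H3).* A successful probe reveals all labels along $z$. A probe that stops at $h$ has identified the closed child of $h$, so it reveals all labels along $z$ from $h$ onward. The two wrong turns starting at $h$ have different tastes, so no earlier turn belongs to $S(z)$. In both cases $\ell(z)$ and $S(z)$ are determined.

*(H1).* Let $z,z',t$ be as in (H1). Then
$$
V_t(z)/\|w_t\|_2=-(1+\eta\sigma(z))<-1 .
$$
If $\ell(z')=-1$, then $V_t(z')=0$. If $e_{\ell(z')}\ne e_t$, then $V_t(z')/\|w_t\|_2>-1$ by (3). In either case $V_t(z')>V_t(z)$.

Suppose finally that $e_{\ell(z')}=e_t$. The two plans have the same wrong turns before $t$, so every $s<t$ in $S(z')$ also lies in $S(z)$. Moreover, $t$ lies in $S(z)$ but not in $S(z')$. Therefore
$$
\sigma(z')\le\sigma(z)-2^{-t}+\sum_{s=t+1}^{n-1}2^{-s}<\sigma(z),
$$
and again $V_t(z')>V_t(z)$. ∎

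### 4.3 A Kink Followed by Exponential Discounting

In the remaining case, the selves agree about the distant future and differ only within a short window. The kink lets each self care privately about the action of her successor. We use this to pass a Boolean computation backward through the tree.

**Lemma 13.** *Let $n=3k+1$. Suppose that $K$ is a kink, none of $K+1,\dots,K+n$ is a kink, and $K+n\le T$. Then there is a $0$-hard family with parameters $(8,7,k)$.*

*Proof.* *(Labels.)* The probe tree consists of the nodes of length $0,3,\dots,3k$, and the leaf of $z$ is $z_{<3k}$. Write $\bar u=1-u$. Give the root the label $0$ and proceed downward.

If an internal node $h$ of the probe tree has label $v$ and closed child $hijp$, set
$$
\lambda(hi)=1,\quad\lambda(h\bar i)=\bar v,\quad
\lambda(hij)=\bar p,\quad\lambda(hi\bar j)=0,\quad\lambda(h\bar i0)=\lambda(h\bar i1)=v .
$$
For each of the four nodes $h'$ two steps below $h$, set $\lambda(h'0)=\lambda(h'1)=1-\lambda(h')$. Direct substitution shows that
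$$
\lambda(h)=1-\lambda(h0)\lambda(h1)\quad\text{for every node }h\text{ of length less than }3k.\tag{4}
$$
A plan through the closed child $hijp$ takes a wrong turn at the node $hij$, which gives (H2).

The closed child has label $p$, whatever $v$ is. It follows that a probe determines $\ell(z)$. Indeed, suppose the probe stops at $h$. Then $z$ takes a wrong turn just before the closed child, whose label can be read from $z$. That label and the sets learned by the probe determine all later labels along $z$. If the probe succeeds, the same computation starts from the root.

*(Target payoffs.)* Let
$$
g(0,0)=0,\qquad g(1,1)=1,\qquad g(0,1)=2,\qquad g(1,0)=3 .
$$
Then $g(0,v_0)>g(1,v_1)$ if $v_0=v_1=1$, and $g(0,v_0)<g(1,v_1)$ otherwise. By (4),
$$
g\big(u,\lambda(hu)\big)\ge g\big(\bar u,\lambda(h\bar u)\big)+1\quad\text{for }u=\lambda(h).\tag{5}
$$
Define
$$
\varphi_t(z)=5^tg(z_t,z_{t+1})\quad(t<n-1),\qquad\varphi_{n-1}(z)=5^{n-1}\mathbf 1\{\ell(z)\ne n-1\},
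$$
and put $J_t(z)=5^{\ell(z)}+\varphi_t(z)$.

We claim that $J_t(z')>J_t(z)$ for $z,z',t$ as in (H1). If $\ell(z')>t$, then
$$
J_t(z')-J_t(z)\ge5^{t+1}-5^t-3\cdot5^t>0 .
$$
Otherwise $\ell(z')<t$, and neither plan takes a wrong turn after $t$. Then $\varphi_t(z')\ge\varphi_t(z)+5^t$, by (5) if $t<n-1$ and by definition if $t=n-1$. So $J_t(z')-J_t(z)\ge5^{\ell(z')}>0$, which proves the claim.

*(Rewards.)* Put $\delta=\rho_{K+1}$, $\beta=d(K+1)\delta^{-K-1}$ and $\alpha_j=d(j)\delta^{-j}-\beta$. The hypotheses give
$$
\alpha_K\ne0,\qquad\alpha_j=0\quad(K<j\le K+n).
$$
Set $y_s=0$ for $s<K$ and for $s>K+n$. Define $y_K,\dots,y_{K+n-1}$ in order by
$$
\sum_{j=0}^K\alpha_jy_{t+j}=\varphi_t(z),\qquad t=0,\dots,n-1,
$$
and define $y_{K+n}$ by $\beta\sum_{s}y_s=5^{\ell(z)}$. Let $r_s=\delta^{-s}y_s$.

For a fixed labelling, $y_{t+K}$ depends only on the actions up to time $t+1\le t+K$, and $y_{K+n}$ depends only on $z_{<n}$. So each $r_s$ depends only on the actions up to time $s$ and is a legitimate reward. This is where $K\ge1$ is used. Across the family, the rewards are functions of $z$ and $\ell(z)$, which gives (H3).

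Finally, for $t<n$,
$$
\delta^tV_t(z)=\sum_{s=t}^{K+n}(\beta+\alpha_{s-t})y_s=J_t(z)-\beta\sum_{s<t}y_s .
$$
The last sum depends only on $z_{<t}$. Hence the claim gives (H1). ∎

### 4.4 The Dichotomy

**Theorem 14 (Dichotomy).** *Let $d$ be a discount function.*

1. *If $d$ is quasi-hyperbolic, a path equilibrium can be found deterministically with $A^2T^2$ queries.*
2. *Otherwise, let $K_0$ be the least kink of $d$. For every $T\ge2K_0+8$, any randomized algorithm that finds a path equilibrium needs at least*
$$
\tfrac23\,(9/8)^{\lfloor(T-3)/9\rfloor}-1
$$
*queries, even on deterministic tree problems with rewards in $[0,1]$.*

*Proof.* The first part is Theorem 10. For the second, put $k=\lfloor(T-3)/9\rfloor$ and $n=3k+1$. The bound is vacuous for $k=0$, so assume $k\ge1$. We have $3n\le T$ and $2n\ge(2T-16)/3\ge K_0$. Let $K$ be the largest kink not exceeding $2n$.

If $K\ge n$, then $2k\le K\le T-2k$, and Lemma 12 applies. If $K<n$, then $K+n<2n\le T$ and none of $K+1,\dots,K+n$ is a kink, so Lemma 13 applies. Proposition 7 gives the bound with base $5/4$ in the first case and $9/8$ in the second.

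Each family is finite, so one increasing affine map sends all its rewards into $[0,1]$. This changes each $V_t$ by an increasing affine map and preserves $0$-hardness. ∎

### 4.5 Chapter Summary

Without kinks, each self departs from a common objective only through her own immediate reward, and a scalar potential absorbs the difference. With a kink, a self can also disagree with her predecessors about what her successors should do. The resulting lower bound has an exponential rate that does not depend on $d$.

## 5 An Illustrative Example: BPI along Trajectories

The preceding hard problems have exponentially many states, as they must, since a small problem can be read in full. We now show that updating along trajectories can be slow even on a small problem.

An episode of *trajectory BPI* generates the trajectory of the current Markovian policy and visits its states from last to first. At each state, it computes the exact action values under the policy as updated so far. It switches to a best action if that is a strict improvement. The algorithm stops after an episode with no switch. This is the update scheme of the SPERL Q-learning algorithm of Lesmana and Pun (2021), with exact evaluation and without exploration.

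**Proposition 15.** *For every $T=2n$, there is a deterministic problem of the form (1) with two actions, at most three states per period and values in $\{0,1,2,3\}$, on which trajectory BPI takes more than $(5/4)^{n-1}$ episodes from some initial policy.*

*Proof.* *(Construction.)* For $j<n$, gadget $j$ has a state $a_j$ at time $2j$ and states $b_j,c_j$ at time $2j+1$. There is also an absorbing state and a terminal state $a_n$.

- At $a_j$, the agent moves to $b_j$ or to $c_j$.
- At $b_j$, she *exits* to the absorbing state or *passes* to $a_{j+1}$.
- At $c_j$, both actions lead to $a_{j+1}$.

The *outcome* of a trajectory is $j$ if it exits at $b_j$, and $n$ if it reaches $a_n$.

We choose sets $E_j\subseteq\{j+1,\dots,n\}$ below. Self $2j+1$ receives $1$ for outcome $j$, $2$ for an outcome in $E_j$, and $0$ otherwise. Self $2j$ receives $1$ for moving to $b_j$, plus $2$ if the outcome lies in $\{j+1,\dots,n\}\setminus E_j$. These payoffs have the form (1), since the reward for an outcome can be paid at the exit or at $a_n$.

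*(One gadget.)* We use three settings of the actions at $(a_j,b_j)$:
$$
D=(c_j,\text{exit}),\qquad X=(b_j,\text{exit}),\qquad P=(b_j,\text{pass}).
$$
Let $\chi=1$ if the current outcome from $a_{j+1}$ lies in $E_j$, and $\chi=0$ otherwise. Call the gadget *settled* if it is in $D$ with $\chi=0$, or in $P$ with $\chi=1$.

An episode through a settled gadget updates the later gadgets first. Comparing payoffs gives three cases.

- If $\chi$ is unchanged, so is the gadget.
- If $\chi$ falls to $0$, the gadget moves from $P$ to $D$ within that episode.
- If $\chi$ rises to $1$, it moves from $D$ to $X$, because $b_j$ was not visited. The next episode through $a_j$ exits at $b_j$, leaves the later gadgets untouched, and moves the gadget to $P$.

*(Counting.)* Let $W_j$ list the outcomes of the successive episodes when the algorithm is run on the subproblem starting at $a_j$. Start gadget $n-1$ in $X$ with $E_{n-1}=\{n\}$, so that $W_{n-1}=(n-1,n)$. Start all other gadgets settled.

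By the three cases, $W_j$ is obtained from $W_{j+1}$ by inserting $j$ between each adjacent pair $(p,q)$ with $p\notin E_j$ and $q\in E_j$. In particular, adjacent letters are always distinct.

A uniformly random $E_j$ causes an insertion at each adjacent pair with probability $1/4$. Some choice of $E_j$ therefore multiplies the number of adjacent pairs by at least $5/4$. Choosing $E_{n-2},\dots,E_0$ in turn gives $|W_0|\ge(5/4)^{n-1}+1$. ∎

BPI with full sweeps stops on this problem after two sweeps. In a deterministic TC problem with values in $\{0,1,2,3\}$, every episode with a switch raises the initial value, so trajectory BPI stops within four episodes.

## 6 Conclusions and Future Works

Lexicographic monotonicity ensures that BPI terminates, but it cannot be strengthened to give the efficient local search that the PIT provides. For hyperbolic discounting and mean–variance, the full sweep is optimal among deterministic methods up to one query. Among positive discount functions, efficient search is possible exactly in the quasi-hyperbolic case. Even there the guarantee is a path equilibrium, whose behaviour off the path need not be subgame perfect. For the other criteria, polynomial guarantees must rely on further structure, such as few states or linear dynamics.

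Three questions remain open. First, Theorem 14 concerns exact equilibria, and the margins in its lower bound can be exponentially small. We have settled inverse-polynomial accuracy for hyperbolic and quasi-hyperbolic discounting, but not for every discount function. Second, the randomized growth rate in Theorem 8 lies between $(A+1)/2$ and $A$, and we have not determined it. Third, our policies are deterministic, as in BPI, and it would be useful to know how much randomized policies can help.
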